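\documentclass[10pt,journal,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\SSS}{{\mathrm{S}}}
\newcommand{\RRR}{{\mathrm{R}}}
\newcommand{\DDD}{{\mathrm{D}}}
\newcommand{\eSR}{\epsilon_{\mathrm{SR}}}
\newcommand{\eSD}{\epsilon_{\mathrm{SD}}}
\newcommand{\eRD}{\epsilon_{\mathrm{RD}}}
\newcommand{\eSRj}{\epsilon_{\mathrm{SR}_j}}
\newcommand{\eRjD}{\epsilon_{\mathrm{R}_j\mathrm{D}}}
\newcommand{\FF}{{\mathbb{F}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\CC}{{\mathbf{C}}}
\newcommand{\rank}{{\mathrm{rank}}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
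\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{Even Allocation Is Optimal for Identical Recoding Relays in Memoryless Two-Hop Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-hop erasure network in which several relays overhear a source and forward random linear combinations of what they have heard. We ask how a fixed number of relay transmissions should be divided among them in advance. For statistically identical relays and erasures that are independent over time, we prove that the decoding probability is a Schur-concave function of the allocation. An even split is therefore optimal for every field size, message size and number of relays. With uniform coefficients and independent, non-degenerate links, it is the only optimum whenever decoding is possible. For unequal relays with independent links and independently coded source packets, we prove that the decoding probabilities are the normalised coefficients of a Lorentzian polynomial. This gives a lower bound in terms of single-relay networks and turns randomised scheduling into a concave problem. An exact example shows that the even split can be the worst allocation if erasures are bursty or if relays must decode before they transmit.
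\end{abstract}

\section{Introduction\label{sec:intro}}

Random Linear Network Coding (RLNC) \cite{Ho2006} allows a relay to be useful without recovering the message: it forwards random combinations of whichever packets it has. When the message is long, the achievable rate is set by the minimum cut \cite{Lun2008}, and dividing the channel among the relays is a flow problem. For short messages and small fields, the relevant quantity is the probability that the destination collects a coefficient matrix of full rank. It depends on how the buffers of the relays overlap and on accidental linear dependencies, and the flow problem captures neither effect exactly.

This probability has been studied for several two-hop networks. Bounds for relays that send one packet each were derived in \cite{Seong2014,Khan2016}. A single decoding relay was analysed in \cite{Khan2015,Tsimbalo2016}. The work closest to ours is that of Tsimbalo and Sandell \cite{TS2018}, who considered $L$ \emph{Recode-and-Forward} (RF) relays sending $N_\RRR$ packets each. They obtained an exact formula for $L=1$ and an upper bound for general $L$, and they proposed multiple transmissions per relay as a way of needing fewer relays.

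Their model raises a question that, to our knowledge, has not been addressed. Suppose that the total $M=LN_\RRR$ is fixed. Is it best to give all relays the same share, and can a few busy relays ever be more reliable than many lightly used ones? The bound of \cite{TS2018} cannot decide this. It merges the relays into one node that holds the union of their buffers, so it does not register which relay sent a packet.

Related allocation problems give conflicting hints. Concavity arguments work for delay-tolerant networks \cite{Altman2009} and for recoding across batches \cite{Yin2021}, where the objective separates into a sum of concave terms. Our objective does not separate, because the relays hold overlapping parts of one message. In distributed storage, where it does not separate either, an even allocation over identical nodes is often suboptimal, and the optimum can be irregular \cite{Leong2012}.

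We answer the question for all finite parameters. Our contributions are the following:
\begin{itemize}
\item For statistically identical relays and erasures independent over time, moving a transmission from one relay to another that has at least two fewer never lowers the decoding probability (Proposition~\ref{prop:schur}). This allows any linear source code, sparse recoding, and symmetric correlation between the relays' receptions of the same packet. Among schedules that use no feedback, round robin stochastically minimises the decoding delay.
\item In the model of \cite{TS2018} with identical relays, the improvement is strict outside degenerate cases (Proposition~\ref{prop:strict}). The even split is then the only optimum, and each additional relay gives a strict gain until $L=M$.
\item For unequal relays with independent erasures and independently drawn source coding vectors, the generating polynomial of the decoding probabilities is Lorentzian (Proposition~\ref{prop:lor}). We deduce a lower bound for $L$ relays from single-relay probabilities, and show that choosing the best randomised schedule is a concave problem.
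\end{itemize}

Our main tool is the theory of Lorentzian polynomials of Br\"and\'en and Huh \cite{BH2020}, developed independently as complete log-concavity by Anari \emph{et al.} \cite{AOV2018,ALOV2019}. It yields the Stanley--Yan inequality for matroid bases \cite{Stanley1981,Yan2024,ChanPak2024}. Kova\v{c}evi\'c \cite{Kovacevic2026} combined it with symmetry to show that uniform sampling maximises, in distribution, the rank of independent samples from a transitive matroid. These results apply to independently drawn vectors, whereas the packets of a relay are dependent through its random buffer. The new step here is to remove that dependence by treating each erasure as one more independent random equation in a larger linear system.

Section~\ref{sec:model} defines the model and states the results that we quote. Section~\ref{sec:theory} treats arbitrary relays first and then draws the consequences for identical and unequal ones. Section~\ref{sec:num} gives exact numerical examples, and Section~\ref{sec:concl} concludes.

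\section{System Model and Problem Formulation\label{sec:model}}

A source $\SSS$ sends a message of $K$ packets to a destination $\DDD$, assisted by relays $\RRR_1,\ldots,\RRR_L$. All symbols of a packet are coded alike, so we regard the message as a column vector $\vx\in\FF_q^K$.

In the first stage, $\SSS$ broadcasts $N\geq K$ packets $\vc_1\vx,\ldots,\vc_N\vx$, where the $\vc_i$ are the rows of a random matrix $\CC$. Let $\xi_{ji}\in\{0,1\}$ indicate whether packet $i$ reaches $\RRR_j$, and let $\xi_{0i}$ do the same for $\DDD$.

In the second stage, $\RRR_j$ transmits $n_j\geq0$ times. The \emph{allocation} $\vn=(n_1,\ldots,n_L)$ is chosen without knowledge of the erasures or coefficients, and $M=|\vn|=\sum_j n_j$ is the \emph{budget}. For each transmission, $\RRR_j$ draws $\vg\in\FF_q^N$ from a distribution $\gamma_j$ and applies it to its buffer, with missing packets counted as zero. The destination obtains the coefficient row
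\begin{equation}
\eta\sum_{i=1}^N g_i\,\xi_{ji}\,\vc_i,\label{eq:row}
\end{equation}
where $\eta=0$ with the packet erasure probability (PEP) $\eRjD$, and $\eta=1$ otherwise. The variables $\vg$ and $\eta$ of all transmissions are mutually independent and independent of the first stage.

The rows \eqref{eq:row} and the rows $\xi_{0i}\vc_i$ form a matrix $\CC_\DDD$. For $1\leq t\leq K$, let
\begin{equation}
P_t(\vn)=\Pr[\rank(\CC_\DDD)\geq t].
\end{equation}
The \emph{decoding probability} is $P(\vn)=P_K(\vn)$, and we wish to maximise it for a given budget. Each $P_t$ is non-decreasing in every $n_j$.

We use two sets of assumptions.
\begin{itemize}
\item[(I)] \emph{Independence.} The rows $\vc_i$ and all indicators $\xi_{ji}$ are mutually independent. Their distributions, the $\gamma_j$ and the $\eRjD$ are arbitrary.
\item[(E)] \emph{Exchangeability.} The matrix $\CC$ and the $N$ vectors $(\xi_{0i},\xi_{1i},\ldots,\xi_{Li})$ are mutually independent. The distribution of $\CC$ is arbitrary, and that of each vector is invariant under permutations of the relays. Neither $\gamma_j$ nor $\eRjD$ depends on $j$.
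\end{itemize}
Both allow systematic, sparse or uncoded transmission at the source. Since $\CC$ is arbitrary in (E), it may also be the output of earlier hops of a larger network.

The \emph{standard model} is that of \cite{TS2018}, with $n_j$ in place of $N_\RRR$. All coefficients are independent and uniform, and erasures occur independently with PEPs $\eSD$, $\eSRj$ and $\eRjD$. This model satisfies (I). It also satisfies (E) if the relays are \emph{identical}, meaning that $\eSRj=\eSR$ and $\eRjD=\eRD$ for all $j$.

\subsection{Theoretical Background\label{sec:background}}

A uniformly random $m\times k$ matrix over $\FF_q$ has rank $k$ with probability
\begin{equation}
\PP(m,k)=\prod_{i=0}^{k-1}(1-q^{i-m}),\label{eq:full}
\end{equation}
which equals $1$ for $k=0$ and $0$ for $k>m$.

An allocation $\vn$ \emph{majorises} $\vn'$ if $|\vn|=|\vn'|$ and, for every $k$, the sum of the $k$ largest entries of $\vn$ is at least that of $\vn'$. A \emph{transfer} moves one unit from an entry to another that is smaller by at least two. If $\vn$ majorises $\vn'$, then finitely many transfers turn $\vn$ into a permutation of $\vn'$ \cite[Ch.~5]{MOA2011}. A function is \emph{Schur-concave} if its value at $\vn$ is at most its value at $\vn'$ for all such pairs. We call an allocation \emph{even} if its entries differ by at most one. An even allocation is majorised by every allocation with the same $L$ and $M$.

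Write $\vz^\vn=\prod_j z_j^{n_j}$ and $\vn!=\prod_j n_j!$, and let $\ve_j$ be the $j$-th unit vector. A polynomial
\begin{equation}
f(\vz)=\sum_{|\vn|=d}Q(\vn)\frac{\vz^\vn}{\vn!},\qquad Q(\vn)\geq0,\label{eq:poly}
\end{equation}
is \emph{Lorentzian} \cite{BH2020} if two conditions hold. First, whenever $Q(\vn),Q(\vn')>0$ and $n_i>n_i'$, there is a $j$ with $n_j<n_j'$ and $Q(\vn-\ve_i+\ve_j)>0$. Second, for $|\vn|=d-2$, the matrix $[Q(\vn+\ve_i+\ve_j)]_{i,j}$ has at most one positive eigenvalue. The zero polynomial is included. We quote three facts.
\begin{itemize}
\item[(F1)] If $\mathcal{A}$ is the set of bases of a matroid, then $\sum_{A\in\mathcal{A}}\prod_{e\in A}\omega_e$ is Lorentzian \cite[Thm.~3.10]{BH2020}.
\item[(F2)] The Lorentzian property is preserved by linear substitutions with non-negative coefficients, by partial derivatives and by coefficientwise limits \cite[Thm.~2.10, Cor.~2.11, Thm.~2.25]{BH2020}.
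\item[(F3)] A non-zero Lorentzian polynomial is log-concave on the positive orthant \cite[Thm.~2.30]{BH2020}.
\end{itemize}

By eigenvalue interlacing, the $2\times2$ principal minors of the matrices in the definition are non-positive. Together with the first condition, this gives a fourth fact.
\begin{itemize}
\item[(F4)] If \eqref{eq:poly} is Lorentzian, the values $\pi_k$ of $Q$ along any line in a direction $\ve_i-\ve_j$ form a \emph{log-concave sequence}. By this we mean that $\pi_k^2\geq\pi_{k-1}\pi_{k+1}$ and that no zero lies between two positive terms.
\end{itemize}

\section{Theoretical Analysis of Relay Allocations\label{sec:theory}}

One might hope to compare two allocations by pairing each erasure pattern with its mirror image. This does not work.

\begin{example}
Let $K=L=M=2$, with no direct link. Suppose that one relay holds two independent packets and the other holds none. The allocation $(1,1)$ fails whichever relay is the lucky one, whereas $(2,0)$ can succeed if it is $\RRR_1$. Any advantage of $(1,1)$ must therefore come from other erasure patterns.
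\end{example}

We begin with independent rows. The following lemma is a sampling form of known matroid inequalities (compare \cite{Yan2024,Kovacevic2026}), and we include its derivation for completeness.

\begin{lemma}\label{lem:indep}
Let $\mu_1,\ldots,\mu_s$ be probability distributions on a finite vector space $V$, and let $\rho\geq0$ be an integer. Draw $k_j$ vectors from $\mu_j$ for each $j$, all independently, and let $Q(\vk)$ be the probability that their rank is at least $\rho$. Then $\sum_{|\vk|=d}Q(\vk)\vz^\vk/\vk!$ is Lorentzian for every $d$.
\end{lemma}
\begin{IEEEproof}
For an integer $H\geq1$, let
\[
E=\{1,\ldots,s\}\times V\times\{1,\ldots,H\},
\]
and attach the vector $\vv$ to the element $(j,\vv,\ell)$. Let $r(A)$ be the rank of the vectors attached to $A\subseteq E$, and put
\[
\mathcal{A}=\{A\subseteq E:\ |A|=d,\ r(A)\geq\rho\}.
\]
We check the basis exchange axiom. Let $A,B\in\mathcal{A}$ and $e\in A\setminus B$. If $r(A\setminus\{e\})\geq\rho$, any element of $B\setminus A$ can replace $e$. Otherwise $r(A\setminus\{e\})=\rho-1<r(B)$, so some $e'\in B$ lies outside the span of $A\setminus\{e\}$. As $e\notin B$, we have $e'\in B\setminus A$, and $e'$ can replace $e$. Thus $\mathcal{A}$ is empty or is the set of bases of a matroid.

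Substitute $\omega_{(j,\vv,\ell)}=\mu_j(\vv)z_j/H$ in the polynomial of (F1). The result is Lorentzian by (F2). To identify it, give each sampled vector an independent uniform label $\ell$. Then $\vk!$ times the coefficient of $\vz^\vk$ is the probability that the $d$ sampled elements of $E$ are distinct and have rank at least $\rho$. This differs from $Q(\vk)$ by at most $\binom d2/H$. Letting $H\to\infty$ completes the proof.
\end{IEEEproof}

Lemma~\ref{lem:indep} applies to $\CC_\DDD$ once the first stage is fixed. That is not enough, since an average of Lorentzian polynomials need not be Lorentzian. We instead keep the buffer contents as unknowns, as in the algebraic description of network codes \cite{KM2003,Ho2006}. The equations that fill the buffers can then be counted among the random rows.

\begin{lemma}\label{lem:lift}
Let $\vx\in\FF_q^K$ and $\vy\in\FF_q^p$ be unknowns. Consider mutually independent random linear forms in $(\vx,\vy)$ of three kinds: $p$ \emph{buffer forms}, $p'$ \emph{side forms}, and, for each $j$, $n_j$ \emph{relay forms} with distribution $\nu_j$. None of the distributions depends on $\vn$. Suppose that, in every realisation, equating the buffer forms to zero gives exactly one solution $\vy=\mathbf{Y}\vx$ for each $\vx$.

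Let $Q_t(\vn)$ be the probability that, after the substitution $\vy=\mathbf{Y}\vx$, the side and relay forms have rank at least $t$. Then $\sum_{|\vn|=M}Q_t(\vn)\vz^\vn/\vn!$ is Lorentzian for all $M$ and $t\geq0$.
\end{lemma}
\begin{IEEEproof}
Let $r$ be the rank of the side and relay forms after substitution, and let $\hat r$ be the rank of all the forms before it. The common zeros of all the forms are the pairs $(\vx,\mathbf{Y}\vx)$ for which $\vx$ is a common zero of the substituted forms. Comparing dimensions gives $K+p-\hat r=K-r$, so
\begin{equation}
\hat r=p+r.\label{eq:rank}
\end{equation}

Apply Lemma~\ref{lem:indep} with $\rho=p+t$ and $d=p+p'+M$. Use the variable $z_j$ for $\nu_j$, and a separate auxiliary variable for the distribution of each buffer form and each side form. Differentiate once with respect to every auxiliary variable, and then set these variables to zero. By (F2), the result is Lorentzian. It consists of the terms in which every buffer and side distribution is sampled exactly once. By \eqref{eq:rank}, its coefficient of $\vz^\vn/\vn!$ is $Q_t(\vn)$.
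\end{IEEEproof}

The average over the first stage has thus become a differentiation, which does preserve the Lorentzian property.

\begin{proposition}\label{prop:lor}
Under (I), the polynomial
\begin{equation}
\sum_{|\vn|=M}P_t(\vn)\frac{\vz^\vn}{\vn!}\label{eq:gen}
\end{equation}
is Lorentzian for every $M$ and $1\leq t\leq K$. In particular, for all $\vn$, $i$ and $j$,
\begin{align}
P_t(\vn+\ve_i+\ve_j)^2&\geq P_t(\vn+2\ve_i)\,P_t(\vn+2\ve_j),\label{eq:af}\\
P_t(\vn+\ve_j)^2&\geq P_t(\vn)\,P_t(\vn+2\ve_j).\label{eq:axis}
\end{align}
\end{proposition}
\begin{IEEEproof}
Introduce an unknown $s_i$ for the $i$-th broadcast packet and an unknown $y_{ji}$ for position $i$ in the buffer of $\RRR_j$. Take the $(L+1)N$ buffer forms
\begin{equation}
s_i-\vc_i\vx,\qquad y_{ji}-\xi_{ji}s_i,\label{eq:buffer}
\end{equation}
and the $N$ side forms $\xi_{0i}s_i$. For each transmission of $\RRR_j$, take the relay form $\eta\sum_i g_iy_{ji}$.

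No random variable occurs in two of these forms, so they are mutually independent under (I). Equating \eqref{eq:buffer} to zero gives $s_i=\vc_i\vx$ and $y_{ji}=\xi_{ji}\vc_i\vx$. After this substitution, the side and relay forms are the rows of $\CC_\DDD$. Lemma~\ref{lem:lift} shows that \eqref{eq:gen} is Lorentzian, and (F4) gives \eqref{eq:af}. For \eqref{eq:axis}, add a relay whose transmissions are always erased and let it play the role of $\RRR_i$ in \eqref{eq:af}.
\end{IEEEproof}

\subsection{Identical Relays\label{sec:identical}}

If both (I) and (E) hold, symmetry and (F4) already show that an even allocation is optimal. A different choice of buffer forms makes (I) unnecessary.

\begin{proposition}\label{prop:schur}
Under (E), $P_t$ is Schur-concave for every $1\leq t\leq K$. That is, if $\vn$ majorises $\vn'$, then $P_t(\vn)\leq P_t(\vn')$.
\end{proposition}
\begin{IEEEproof}
By (E), $P_t$ is symmetric in its arguments. It therefore suffices to treat one transfer, from $(n_1,n_2)=(a+1,b)$ to $(a,b+1)$ with $a>b$, keeping $n_3,\ldots,n_L$ fixed. Put $m=a+b+1$.

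Let $\kappa_i\in\{0,1,2\}$ be the number of relays among $\RRR_1,\RRR_2$ that receive packet $i$. Condition on $\CC$, on all $\kappa_i$, on all $\xi_{ji}$ with $j\notin\{1,2\}$, and on the second-stage variables of $\RRR_3,\ldots,\RRR_L$. Under this conditioning, the pairs $(\xi_{1i},\xi_{2i})$ are independent for different $i$. Such a pair is constant if $\kappa_i\neq1$. If $\kappa_i=1$, it equals $(1,0)$ or $(0,1)$ with probability $1/2$ each.

Introduce $2N$ unknowns $y_{1i},y_{2i}$ and two buffer forms for each $i$:
\[
\begin{array}{lll}
\kappa_i=0:& y_{1i},& y_{2i};\\[2pt]
\kappa_i=2:& y_{1i}-\vc_i\vx,& y_{2i}-\vc_i\vx;\\[2pt]
\kappa_i=1:& y_{1i}+y_{2i}-\vc_i\vx,& \xi_{2i}y_{1i}+\xi_{1i}y_{2i}.
\end{array}
\]
Only the last of these six forms is random, and it sets to zero the entry of the relay that missed the packet. Hence the buffer forms are conditionally independent. In each case, their unique zero is $y_{ji}=\xi_{ji}\vc_i\vx$ for $j=1,2$.

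As side forms, take the rows that $\DDD$ obtains from $\SSS$ and from $\RRR_3,\ldots,\RRR_L$, which are now constant. The relay forms of $\RRR_1$ and $\RRR_2$ are $\eta\sum_i g_iy_{ji}$, as before.

Let $\pi_k$ be the conditional probability that $\rank(\CC_\DDD)\geq t$ when $(n_1,n_2)=(m-k,k)$. By Lemma~\ref{lem:lift} and (F4), the sequence $\pi_0,\ldots,\pi_m$ is log-concave. The conditional model is symmetric in the two relays, so $\pi_k=\pi_{m-k}$. Since $b<b+1<m-b$,
\begin{equation}
\pi_{b+1}\geq\min(\pi_b,\pi_{m-b})=\pi_b.\label{eq:cond}
\end{equation}
Averaging \eqref{eq:cond} over the conditioning proves the claim.
\end{IEEEproof}

In the standard model, we can also rule out ties.

\begin{proposition}\label{prop:strict}
Consider the standard model with identical relays and $1\leq t\leq K$. Assume that
\begin{equation}
0<\eSR<1,\qquad \eRD<1,\qquad \eSD>0,\label{eq:nondeg}
\end{equation}
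and that $M\geq t$ or $\eSD<1$. If an allocation $\vn$ of budget $M$ majorises $\vn'$ and is not a permutation of it, then $P_t(\vn)<P_t(\vn')$.
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

None of these conditions can be dropped. If \eqref{eq:nondeg} fails, then either all relays hold the same packets or the relays contribute nothing, so all allocations of $M$ are equivalent. If $M<t$ and $\eSD=1$, then $P_t=0$.

By an \emph{open-loop schedule} we mean a sequence of relays, one per second-stage slot, chosen independently of all erasures and coefficients. Its \emph{delay} is the number of slots until $\DDD$ can decode, and is infinite if this never happens.

\begin{corollary}\label{cor:even}
Assume (E).
\begin{enumerate}
\item An even allocation maximises all of $P_1,\ldots,P_K$ among allocations of the same budget.
\item Round robin has the stochastically smallest delay among open-loop schedules.
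\item Under the conditions of Proposition~\ref{prop:strict} with $t=K$, only even allocations maximise $P$. For fixed $M$, the maximum is strictly increasing in $L$ for $1\leq L\leq M$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 follows from Proposition~\ref{prop:schur}. For part 2, the probability that the delay is at most $M$ is an average of values $P(\vn)$ with $|\vn|=M$. Round robin produces an even allocation for every $M$, so it maximises all these probabilities at once. Uniqueness in part 3 follows from Proposition~\ref{prop:strict}. Finally, a relay with $n_j=0$ has no effect. If $L<M$, appending a zero to an even allocation over $L$ relays gives an uneven allocation over $L+1$ relays, which is strictly suboptimal.
\end{IEEEproof}

This answers the question of Section~\ref{sec:intro}. In the non-degenerate network of \cite{TS2018} with identical relays, reducing $L$ while keeping $LN_\RRR$ fixed always costs reliability.

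\subsection{Unequal Relays\label{sec:unequal}}

For unequal relays, the optimum depends on the PEPs. Proposition~\ref{prop:lor} still shows that the decoding probability is unimodal as transmissions are moved between any two relays. It also compares any allocation with those that use one relay only.

\begin{proposition}\label{prop:gm}
Under (I), every allocation of budget $M\geq1$ satisfies
\begin{equation}
P(\vn)\geq\prod_{j:\,n_j>0}P(M\ve_j)^{n_j/M}.\label{eq:gm}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We use induction on the number of positive entries of $\vn$. If there is one, equality holds. Otherwise, choose $i\neq j$ with $n_i,n_j>0$. Let $\vn^{(i)}$ and $\vn^{(j)}$ be obtained by giving all $n_i+n_j$ transmissions to $\RRR_i$ and to $\RRR_j$, respectively. With $\theta=n_i/(n_i+n_j)$, we have $\vn=\theta\vn^{(i)}+(1-\theta)\vn^{(j)}$, and (F4) gives
\[
P(\vn)\geq P(\vn^{(i)})^{\theta}\,P(\vn^{(j)})^{1-\theta}.
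\]
Apply the induction hypothesis to both factors. The exponents in \eqref{eq:gm} are linear in the allocation, so they combine as required.
\end{IEEEproof}

In the standard model, each $P(M\ve_j)$ is given by the exact single-relay formula of \cite[Sec.~III-A]{TS2018}. Thus \eqref{eq:gm} is an explicit lower bound for any number of relays. It is attained if all $\eSRj=0$ and the $\eRjD$ are equal. It does not capture the gain from relays hearing different packets, and is loose when that gain is large.

Now consider a \emph{randomised schedule}, which gives each of $M\geq1$ slots independently to $\RRR_j$ with probability $w_j$. Its decoding probability is
\begin{equation}
F_M(\vw)=\sum_{|\vn|=M}\frac{M!}{\vn!}P(\vn)\vw^\vn.\label{eq:F}
\end{equation}
Let $F_{M,j}=M^{-1}\partial F_M/\partial w_j$. This is the decoding probability when one slot is reserved for $\RRR_j$ and the others are drawn from $\vw$. Write $F_M^*$ for the maximum of \eqref{eq:F} over probability vectors, and $P_M^*$ for the maximum of $P$ over allocations of budget $M$.

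\begin{proposition}\label{prop:concave}
Assume (I).
\begin{enumerate}
\item The function $F_M^{1/M}$ is concave on the probability simplex.
\item If $F_M(\vw)>0$, then
\begin{equation}
F_M^*\leq F_M(\vw)\left(\max_j\frac{F_{M,j}(\vw)}{F_M(\vw)}\right)^{M},\label{eq:cert}
\end{equation}
and $\vw$ is optimal if and only if $F_{M,j}(\vw)\leq F_M(\vw)$ for all $j$.
\item If $0<\delta<1$ and $M'$ is an integer with $\sqrt{M'}\geq\sqrt M+\sqrt{2L\ln(L/\delta)}$, then $F_{M'}^*\geq(1-\delta)P_M^*$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Part 1 is trivial if $F_M$ is zero. Otherwise, Proposition~\ref{prop:lor} and (F3) show that $\phi=F_M^{1/M}$ has convex superlevel sets on the positive orthant. It is also positive and homogeneous of degree one there, and is therefore concave. Concavity extends to the closed orthant by continuity.

For part 2, let $\vw'$ be any probability vector. Concavity and Euler's identity $\nabla\phi(\vw)\cdot\vw=\phi(\vw)$ give
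\[
\phi(\vw')\leq\nabla\phi(\vw)\cdot\vw'=\phi(\vw)\sum_j w_j'\frac{F_{M,j}(\vw)}{F_M(\vw)}.
\]
This proves \eqref{eq:cert} and the sufficiency of the condition. The condition is necessary because the derivative of $F_M$ in the direction $\ve_j-\vw$ is $M(F_{M,j}-F_M)$.

For part 3, let $\vn$ attain $P_M^*$. Put $\tau=\ln(L/\delta)$ and $\lambda_j=(\sqrt{n_j}+\sqrt{2\tau})^2$. The triangle inequality in $\mathbb{R}^L$ gives $\sum_j\lambda_j\leq M'$. Choose $w_j$ proportional to $\lambda_j$. Out of $M'$ slots, $\RRR_j$ then gets a binomial number with mean $\bar n_j\geq\lambda_j$. By the Chernoff bound, it gets fewer than $n_j$ with probability at most
\[
e^{-(\bar n_j-n_j)^2/(2\bar n_j)}\leq e^{-(\sqrt{\bar n_j}-\sqrt{n_j})^2/2}\leq\delta/L.
\]
The union bound and the monotonicity of $P$ finish the proof.
\end{IEEEproof}

Inequality \eqref{eq:cert} bounds the distance of a schedule from the global optimum using only $L+1$ decoding probabilities. Part 3 shows that, for fixed $L$ and $\delta$, the concave problem comes within a factor $1-\delta$ of the best fixed allocation at a cost of $O(\sqrt M)$ extra slots.

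\section{Numerical Results\label{sec:num}}

The following examples are evaluated exactly. Take the standard model with $q=K=N=2$, $L=M=4$, $\eSR=1/2$, $\eRD=0$ and $\eSD=1$. Decoding requires $\CC$ to be invertible, which has probability $3/8$ for every allocation. We condition on this event.

With RF relays, decoding fails exactly when the $4\times2$ matrix with entries $g_i\xi_{ji}$ has a zero column or two equal columns. A given column is zero with probability $\Phi_1$, and the columns are equal with probability $\Phi_2$, where
\[
\Phi_1=\prod_j\frac{1+2^{-n_j}}{2},\qquad \Phi_2=\prod_j\frac{1+3\cdot2^{-n_j}}{4}.
\]
The columns are independent, and any two of the three failure events force both to be zero. The decoding probability is therefore $1-2\Phi_1-\Phi_2+2\Phi_1^2$.

For comparison, consider \emph{Decode-and-Forward} (DF) relays that stay silent unless they can decode. Each of them decodes with probability $1/4$. If the decoding relays have $m$ slots in total, $\DDD$ succeeds with probability $\PP(m,2)$. Table~\ref{tab:exact} lists the results for both schemes.

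\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Decoding probability, given that $\CC$ is invertible, for $q=K=N=2$, $L=M=4$, $\eSR=1/2$, $\eRD=0$ and $\eSD=1$. The optimum of each scheme is in bold.}
\label{tab:exact}
\begin{tabular}{|c|c|c|}
\hline
Allocation & RF & DF with silent relays\\
\hline\hline
$(4,0,0,0)$ & $105/512\approx0.205$ & $105/512\approx\mathbf{0.205}$\\
\hline
$(3,1,0,0)$ & $609/2048\approx0.297$ & $357/2048\approx0.174$\\
\hline
$(2,2,0,0)$ & $681/2048\approx0.333$ & $393/2048\approx0.192$\\
\hline
$(2,1,1,0)$ & $3057/8192\approx0.373$ & $1185/8192\approx0.145$\\
\hline
$(1,1,1,1)$ & $13593/32768\approx\mathbf{0.415}$ & $3705/32768\approx0.113$\\
\hline
\end{tabular}
\end{table}

Each allocation in the table majorises the next. The RF column increases strictly, as Proposition~\ref{prop:strict} requires, and the even split roughly doubles the decoding probability at no cost in transmissions. The DF column is not monotone, and there the even split is the worst choice. Such relays hold everything or nothing, like the storage nodes of \cite{Leong2012}.

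The DF column also describes RF relays on bursty links, where each relay independently receives both packets with probability $1/4$ and neither otherwise. Hence independence over time cannot be dropped from Proposition~\ref{prop:schur}.

Finally, (E) alone does not give strictness, even when the buffers differ. Let $q=K=L=2$, $N=3$, $\eRD=0$ and $\eSD=1$, with uniform recoding. Let $\CC$ consist of the three non-zero rows, and let each packet reach exactly one relay, chosen by a fair coin. Relay $\RRR_1$ holds at least two packets with probability $1/2$, so $P(2,0)=\frac12\cdot\frac38=\frac3{16}$. Both buffers are non-empty with probability $3/4$, and one packet from each then has rank two with probability $1/4$. Thus $P(1,1)=\frac3{16}$ as well.

\section{Conclusions and Future Work\label{sec:concl}}

For statistically identical RF relays with erasures independent over time, an even division of the second-stage budget is optimal among open-loop allocations, at every field size and message size. For unequal relays satisfying (I), the decoding probability is log-concave along every exchange of transmissions between two relays, and randomised scheduling is a concave problem. Both results follow from writing the erasures as independent linear equations, and neither requires a formula for the decoding probability.

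Two questions remain open. Our argument concerns the relays that transmit to the destination, and we do not know whether identical nodes in earlier hops should also share a budget evenly. Nor do we know whether, in the standard model with equal $\eRjD$, some optimal allocation always gives at least as many transmissions to a relay that hears the source better.

\section*{Appendix A}
\section*{Proof of Proposition~\ref{prop:strict}}

It suffices to treat the transfer from $(a+1,b)$ to $(a,b+1)$, where $a>b$. We keep the conditioning used in the proof of Proposition~\ref{prop:schur}. Since \eqref{eq:cond} always holds, we need only one outcome of positive probability for which it is strict.

Let $d=\min(t,a+b+1)\geq1$. Choose an outcome with the following properties:
\begin{itemize}
\item the rows $\vc_1,\ldots,\vc_t$ are linearly independent;
\item $\kappa_i=1$ for $i\leq d$, and $\kappa_i=0$ for $i>d$;
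\item the side forms span the same space as $\vc_{d+1},\ldots,\vc_t$.
\end{itemize}
The first two properties are possible because $t\leq K\leq N$ and $0<\eSR<1$. For the third, suppose first that $\eSD<1$. Let $\DDD$ hear exactly the packets $d+1,\ldots,t$, and let $\RRR_3,\ldots,\RRR_L$ hear nothing. If instead $\eSD=1$, then $M\geq t$, so these relays have at least $t-d$ transmissions in total. Let each of them hear exactly the packets $d+1,\ldots,t$, and let $t-d$ of their transmissions deliver these packets unchanged. By \eqref{eq:nondeg}, the outcome has positive probability in both cases.

For this outcome, $\rank(\CC_\DDD)\geq t$ exactly when the combinations of packets $1,\ldots,d$ delivered by $\RRR_1$ and $\RRR_2$ have rank $d$. These two relays hold complementary subsets of the $d$ packets. If they deliver $\alpha$ and $\beta$ combinations, the probability of rank $d$ is
\[
f_d(\alpha,\beta)=2^{-d}\sum_{k=0}^d\binom dk\PP(\alpha,k)\,\PP(\beta,d-k).
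\]
This function is symmetric, and it is positive when $\alpha+\beta\geq d$.

Put $u=1/q$. By \eqref{eq:full}, $\PP(\alpha,k)=(1-u^\alpha)\PP(\alpha-1,k-1)$ for $k\geq1$. Pascal's rule then gives
\begin{align}
2f_d(\alpha,\beta)={}&(1-u^\alpha)f_{d-1}(\alpha-1,\beta)\nonumber\\
&+(1-u^\beta)f_{d-1}(\alpha,\beta-1).\label{eq:rec}
\end{align}
Here and below, a term with a negative argument has coefficient zero and is omitted. Define
\[
\Delta_d(\alpha,\beta)=f_d(\alpha,\beta+1)-f_d(\alpha+1,\beta).
\]
Then $\Delta_0=0$ and $\Delta_d(\beta,\alpha)=-\Delta_d(\alpha,\beta)$, so that $\Delta_d(\alpha,\alpha)=0$. Applying \eqref{eq:rec} to both terms of $\Delta_d$ yields
\begin{align}
2\Delta_d(\alpha,\beta)={}&(1-u^\alpha)\Delta_{d-1}(\alpha-1,\beta)\nonumber\\
&+(1-u^\beta)\Delta_{d-1}(\alpha,\beta-1)\nonumber\\
&+(1-u)(u^\beta-u^\alpha)f_{d-1}(\alpha,\beta).\label{eq:delta}
\end{align}
By induction on $d$, all three terms are non-negative when $\alpha>\beta$. Hence $\Delta_d(\alpha,\beta)\geq0$ for $\alpha\geq\beta$. At $(\alpha,\beta)=(a,b)$ the last term is positive, since $a>b$ and $a+b\geq d-1$. Therefore $\Delta_d(a,b)>0$.

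It remains to include the second-stage erasures. Write $\epsilon=\eRD$. The two allocations share $a$ transmissions of $\RRR_1$ and $b$ transmissions of $\RRR_2$. Let $\alpha$ and $\beta$ of these be delivered. The transferred transmission matters only if it is delivered too, so
\[
\pi_{b+1}-\pi_b=(1-\epsilon)\,\mathbb{E}[\Delta_d(\alpha,\beta)].
\]
Pairing $(\alpha,\beta)$ with $(\beta,\alpha)$ gives
\begin{align}
\pi_{b+1}-\pi_b={}&\sum_{\beta=0}^{b}\sum_{\alpha=\beta+1}^{a}\left[\binom a\alpha\binom b\beta-\binom a\beta\binom b\alpha\right]\nonumber\\
&\cdot(1-\epsilon)^{\alpha+\beta+1}\epsilon^{a+b-\alpha-\beta}\Delta_d(\alpha,\beta),\nonumber
\end{align}
with $0^0=1$. Each bracket is non-negative, because $\binom bk/\binom ak$ is non-increasing for $0\leq k\leq a$. The term with $(\alpha,\beta)=(a,b)$ equals $(1-\epsilon)^{a+b+1}\Delta_d(a,b)>0$. Hence $\pi_{b+1}>\pi_b$ for the chosen outcome.
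$\hfill\blacksquare$

\end{document}
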